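# A derivative-free method with polylogarithmically many rounds for chained monotone equations and nonexpansive recurrences of fixed width

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We study bounded monotone maps assembled from $n$ elements, each acting on two consecutive blocks of $s$ variables. A round evaluates each element once. Suppose that the elements are monotone or, more generally, admit unknown polynomial storage functions of fixed degree with bounded coefficients. For fixed $s$, we prove that a point with gap at most $\varepsilon$ on a cube can be found in $(\log n)^{O(1)}\log^2(n/\varepsilon)$ rounds. For Lipschitz maps with blockwise convex constraints and a feasible zero well inside the cube, we obtain a feasible point with small residual. No symmetry or strong monotonicity is needed. The same method computes, in polylogarithmically many rounds, a bounded $n$-step trajectory of any recurrence in fixed dimension that is nonexpansive in unknown, uniformly equivalent Euclidean norms. The bounds count evaluations only, not arithmetic or memory.

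**KEYWORDS:** monotone equations, derivative-free method, banded systems, oracle complexity, parallel-in-time computation

**MSC2020:** 65H10 47H05 90C60 65Y05

## INTRODUCTION

Consider the system

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

where $\Omega\subseteq\mathbb R^N$ is closed and convex and $F$ is monotone, that is, $\langle F(x)-F(z),x-z\rangle\ge0$ for all $x,z$. For large $N$, many methods combine a conjugate gradient direction with the projection step of Solodov and Svaiter [1]. Cao [2] proved global convergence of such a method with a three-term Dai–Yuan direction. All four test maps in [2] are at most tridiagonal, and the iteration counts hardly change between $N=1000$ and $N=10\,000$. This raises the question of whether a narrow band can guarantee an evaluation count almost independent of both dimension and conditioning.

Methods whose iterates stay in the span of the residuals give no such guarantee. In the manner of Nesterov [3], take $F_1=x_1-\frac12$, $F_j=x_j-x_{j-1}$ and $\Omega=\mathbb R^N$, and start at $0$. After fewer than $N$ evaluations we still have $x_N=0$, so $\|F(x)\|\ge1/(2\sqrt N)$.

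General bounds for monotone problems are polynomial in $1/\varepsilon$ [4] or in $N$ [5]. Without structure, even nonsmooth convex minimization needs polynomially many parallel rounds [6]. Dong et al [7] minimized sums of low-dimensional convex functions with nearly linearly many element calls, but their calls are sequential and require a potential. Bounds for dual dynamic programming [8, 9] count passes that visit the stages one after another.

Bidiagonal systems include the recurrences $x_i=\varphi_i(x_{i-1})$ of parallel-in-time computation [10]. Gonzalez et al [11] related fast parallel evaluation to a negative Lyapunov exponent. Nonexpansive recurrences, such as successive projections or implicit Euler steps for a monotone operator, can have exponent zero and need never forget an error.

In this paper we write $x=(x_0,\dots,x_n)$ with $x_i\in\mathbb R^s$, put $x_{[i]}=(x_{i-1},x_i)$, and study *chained* maps

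$$\langle F(x),v\rangle=\sum_{i=1}^n\langle E_i(x_{[i]}),v_{[i]}\rangle . \tag{2}$$

A *round* evaluates every $E_i$, or every $\varphi_i$, at one point chosen from the answers of earlier rounds. For fixed $s$ we prove that polylogarithmically many rounds suffice in three settings.

* The elements are bounded and monotone, and need not be gradients (Theorem 3 and Corollary 1).
* Only a bounded banded map $F$ can be evaluated, and its monotonicity has an unknown polynomial storage function, in the sense of Willems [12], of fixed degree and with bounded coefficients. A round then costs two evaluations of $F$ (Remark 2).
* The recurrence has a bounded trajectory and is nonexpansive in unknown, time-varying, uniformly equivalent Euclidean norms (Theorem 4).

To our knowledge, no polylogarithmic bound has been published for these problems.

Several ingredients are borrowed. We linearize monotonicity as Fitzpatrick [13] did. We run cutting planes on a system that will turn out infeasible and recover the answer from that fact, as in [5, 14]. We also use hierarchical bases [15] and barycentric spanners [16]. The main new steps are a rank induction (Lemma 1), similar in spirit to factorization forests [17], and its use to halve a nonconvex polynomial potential.

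Throughout, $\|\cdot\|$ is the Euclidean norm, $n\ge2$, $\nu=1+\lceil\log_2n\rceil$, and $t_\pm=\max\{\pm t,0\}$. We write $\operatorname{aconv}A=\operatorname{conv}(A\cup-A)$.

## ALGORITHM

We first state the method for an abstract problem. In this section and the next, $n$ is a power of two. We call $0,\dots,n$ the *nodes*, and *step* $i$ joins nodes $i-1$ and $i$. A *chain polytope* of width $d$ is a set

$$X=\{\theta\in(\mathbb R^d)^{n+1}:\theta_{[i]}\in C_i,\ i=1,\dots,n\},$$

where each $C_i\subset\mathbb R^{2d}$ is a polytope on which the first coordinates of both halves equal $1$. Members of $X$ that agree at a node can be joined there to give another member.

**Assumption A** We are given a chain polytope $X_0$, polynomials $q_i$ of degree at most $k\ge1$, and numbers $\Lambda\ge1$ and $0<\gamma\le U$ with the following properties.

(i) We have $|q_i|\le U$ on $C_i$, and every $\theta\in X_0$ satisfies

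$$\gamma+\sum_i q_i(\theta_{[i]})_+\le\Lambda\sum_i q_i(\theta_{[i]})_- . \tag{3}$$

(ii) Given $w\in C_i$, oracle $i$ returns an affine function $\ell$ with $|\ell|\le U$ on $C_i$ and $\ell(w)\le q_i(w)$.

The inequality $\ell(\theta_{[i]})\ge0$ is called a *cut*. The goal is to collect cuts that no member of $X_0$ satisfies simultaneously, calling each oracle at most once per round.

For a nonempty chain polytope $X\subseteq X_0$, define

$$\Phi(X)=\max_{\theta\in X}\sum_i|q_i(\theta_{[i]})| .$$

A *$\delta$-cover* of $X$ assigns to each step $i$ a finite family of polytopes in $C_i$, called *cells*, such that every $\theta\in X$ has cells $K_i\ni\theta_{[i]}$ with

$$\sum_i\Big(\max_{K_i}q_i-\min_{K_i}q_i\Big)\le\delta\,\Phi(X). \tag{4}$$

Its *size* is the largest number of cells at one step.

**Algorithm 1**

**Step 0:** Set $X=X_0$, $\delta=1/(8\Lambda)$, $\eta=\gamma/(8\Lambda^2n)$ and $t=1+\lfloor5d\ln(U/\eta)\rfloor$.

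**Step 1:** If $X$ is empty, stop.

**Step 2:** Choose a $\delta$-cover of $X$ as in Lemma 4 below.

**Step 3:** For all $i$ in parallel, treat in turn each cell $K$ with $\max_Kq_i\le-\eta$, as follows. Set $K'=K$. Then, $t$ times or until $K'$ is empty, call oracle $i$ at the centroid of $K'$ and replace $K'$ by $K'\cap\{\ell\ge-\eta\}$.

**Step 4:** Add all new cuts $\ell\ge0$ to the polytopes $C_i$, update $X$, and go to Step 1.

The next theorem is the descent property of the method.

**Theorem 1** *Under Assumption A, every nonempty $X$ in Algorithm 1 has $\Phi(X)\ge\gamma/\Lambda$. Each iteration either empties $X$ or at least halves $\Phi(X)$.*

*Proof:* The lower bound follows from (3).

We claim that no point of a treated cell $K$ satisfies all its cuts. Suppose that $w^\circ\in K$ does. Then $K'$ always contains $(1-\eta/U)w^\circ+(\eta/U)K$, so its volume in the affine hull of $K$ is at least $(\eta/U)^{2d}\operatorname{vol}K$. At each centroid $w$ we have $\ell(w)\le-\eta<0\le\ell(w^\circ)$. Hence $\ell$ is nonconstant on $K$. By Grünbaum's theorem [18], a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Since $(1-1/e)^t<(\eta/U)^{2d}$, we have a contradiction.

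Now let $\theta$ survive Step 4, and take its cells from (4). None of them was treated, so $\max_{K_i}q_i>-\eta$ for every $i$. Thus

$$\sum_iq_i(\theta_{[i]})_-\le n\eta+\delta\Phi(X)\le\frac{\Phi(X)}{4\Lambda}.$$

By (3), $\sum_i|q_i|\le2\Lambda\sum_i(q_i)_-\le\Phi(X)/2$. □

## GLOBAL CONVERGENCE

It remains to construct covers of polylogarithmic size. A *dyadic interval* $J=(a,b]$ consists of the steps $a+1,\dots,b$, where $b-a$ is a power of two dividing $a$. Its nodes are $a,\dots,b$, and its *ends* are $a$ and $b$. Intervals of equal length form a *level*, and there are $\nu$ levels.

A function on $\mathcal X\times\mathcal P$ has *rank* at most $d$ if it is a sum of $d$ products $f(x)g(p)$. We write $\Delta M_i=M_i-M_{i-1}$. The first lemma groups the rows of an almost increasing sequence of low-rank matrices.

**Lemma 1** *Let $m\le n$, and let $M_0,\dots,M_m:\mathcal X\times\mathcal P\to[-1,1]$ have rank at most $d$. Suppose that*

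$$\Delta M_i(x,p)\ge-\alpha_i(x)-\beta_i(p),$$

*where $\alpha_i,\beta_i\ge0$, $\sum_i\alpha_i\le1$ and $\sum_i\beta_i\le1$. Then there are sets $A_i(x)\subseteq\mathcal X$ containing $x$, with at most $T_d=(4\nu^5)^d$ distinct sets for each $i$, such that for all $x$ and $p$,*

$$\sum_i\sup_{x'\in A_i(x)}|\Delta M_i(x',p)|\le S_d:=(10^4\nu^3)^d. \tag{5}$$

*Proof:* By repeating the last matrix we may assume $m=n$. We use induction on $d$. For $d=0$, take $A_i(x)=\mathcal X$.

Let $d\ge1$. Write $\alpha_J,\beta_J$ for sums over $J$, and let $\mathcal L=\{1,\frac12,\dots,\frac1n\}$ be the powers of two between $1/n$ and $1$. A *task* is a tuple $(J,\lambda,J',\lambda')$ with dyadic $J\subseteq J'$ and $\lambda\le\lambda'$ in $\mathcal L$. Put

$$w(p)=\lambda+\beta_J(p),\qquad w'(p)=\lambda'+\beta_{J'}(p),$$

so that $1/n\le w\le w'$. The *class* $\mathcal C$ of the task consists of all $x$ such that $\alpha_J(x)\le\lambda$ and $|M_i(x,p)|\le2w'(p)$ for every node $i$ of $J$ and every $p$. We first process each task with nonempty class, making choices that depend only on the task.

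*(a) Splitting a task.* If $J$ is a single step, call that step *exceptional*. Otherwise consider $\tilde M_i=M_i/w$ on $\mathcal C\times\mathcal P$. Every entry is bounded by $n$ in absolute value and has total downward variation at most $1$ along $J$.

Start with all nodes of $J$, and do the following for $G=n/2,n/4,\dots,2$. Remove the final segment that starts at the first remaining node where some entry exceeds $G$. From the rest, remove the initial segment that ends at the last node where some entry is below $-G$. Skip a removal if there is no such node.

Before this operation $|\tilde M_i|\le2G$ on the remaining nodes, and after it $|\tilde M_i|\le G$. Because the downward variation is at most $1$, each removed segment has a *pivot* $(x^\circ,p^\circ)\in\mathcal C\times\mathcal P$ with

$$|\tilde M_i(x^\circ,p^\circ)|\ge G-1\ge G/2$$

at all its nodes.

At most $2\nu$ segments are removed. On the remaining interval of nodes, which may be empty,

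$$|M_i|\le2w\quad\text{on }\mathcal C\times\mathcal P. \tag{6}$$

Partition the steps inside this interval into at most $2\nu$ dyadic intervals properly contained in $J$, called the *children* of the task. The steps joining two different pieces are *exceptional*, and there are at most $2\nu$ of them. At an exceptional step we use the set $\mathcal C$, which contributes at most $4w'(p)$ to (5).

*(b) Reducing the rank.* On a removed segment define

$$h_i(x)=\frac{M_i(x,p^\circ)}{M_i(x^\circ,p^\circ)},\qquad g_i(p)=M_i(x^\circ,p),\qquad R_i=M_i-h_ig_i .$$

The columns of $R_i$ lie in the column space of $M_i$ and vanish at $x^\circ$, whereas $M_i(x^\circ,p^\circ)\ne0$. Hence $R_i$ has rank at most $d-1$.

Every entry of $\tilde M$ has total variation at most $4G+2\le5G$ on the segment. Therefore

$$|h_i|\le4,\qquad\sum_i|\Delta h_i|\le\frac{5G+4\cdot5G}{G/2}=50 .$$

Similarly $|g_i|\le2w'$ and $\sum_i|\Delta g_i|\le4w'+2w\le6w'$. It follows that $|R_i|\le10w'$ and

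$$|\Delta M_i-\Delta R_i|\le2w'(p)|\Delta h_i(x)|+4|\Delta g_i(p)|. \tag{7}$$

Thus $R_i/(101w')$ satisfies the hypotheses of the lemma on $\mathcal C\times\mathcal P$, with

$$\alpha_i'=\frac{\alpha_i/\lambda+2|\Delta h_i|}{101},\qquad\beta_i'=\frac{\beta_i+4|\Delta g_i|}{101w'} .$$

Let $A_i'(x)$ be the sets given by induction. Let $\sigma_i(x)$ be the least power of two that is at least $\max\{1/n,|\Delta h_i(x)|\}$. It takes at most $\nu+3$ values, and $\sum_i\sigma_i(x)\le101$. We use the sets

$$\{x'\in A_i'(x):|\Delta h_i(x')|\le\sigma_i(x)\}.$$

By (7), the segment contributes at most $(101S_{d-1}+226)w'(p)$ to (5).

*(c) Combining the tasks.* Fix $x$. Begin with the task $((0,n],1,(0,n],1)$, whose class contains $x$. From a task $(J,\lambda,J',\lambda')$, pass to $(I,\lambda_I,J,\lambda)$ for each child $I$, where $\lambda_I$ is the least member of $\mathcal L$ with $\lambda_I\ge\alpha_I(x)$. By (6), $x$ belongs to the class of the new task. This process assigns exactly one set $A_i(x)$ to each step.

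A dyadic interval is visited at most once. On each level the values $w(p)$ of the visited tasks sum to at most $4$. Each $w(p)$ serves as $w'(p)$ for at most $2\nu$ children. Hence the values $w'(p)$ sum to at most $2+8\nu^2\le10\nu^2$. The left side of (5) is then at most

$$10\nu^2\cdot2\nu\,(101S_{d-1}+230)\le S_d .$$

Finally, at most $\nu^4$ tasks contain a given step, and each supplies at most $(\nu+3)T_{d-1}$ sets. This gives at most $T_d$ sets. □

From now on $X$ is a nonempty chain polytope of width $d$, and $T=T_d$, $S=S_d$. The next lemma shows that suitable perturbations on different intervals can be made simultaneously.

**Lemma 2** *For every dyadic $J$ and $\theta\in X$ there is a compact set $A_J(\theta)\subseteq X$ containing $\theta$, with at most $T$ distinct sets for each $J$, such that the following holds. Fix $\theta$ and a level. For each $J$ of that level, let $v^J\in\operatorname{aconv}A_J(\theta)$ vanish at both ends of $J$. Then the sequence $v$ that equals $v^J$ on each $J$ belongs to $S\operatorname{aconv}X$.*

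*Proof:* Fix the level. Let $\mathcal P$ consist of the families $p=(p_a)$ of vectors in $\mathbb R^d$, indexed by the ends of its intervals, such that $a\mapsto\langle p_a,\theta_a\rangle$ is nondecreasing with values in $[0,1]$ for every $\theta\in X$. Apply Lemma 1 to the matrices $\langle p_a,\theta_a\rangle$ with $\alpha=\beta=0$, and take closures of the resulting sets. This gives

$$\sum_{J=(a,b]}\ \max_{\xi\in A_J(\theta)}\big(\langle p_b,\xi_b\rangle-\langle p_a,\xi_a\rangle\big)\le S\qquad(p\in\mathcal P). \tag{8}$$

Let $f$ be a linear functional with $|f|\le1$ on $X$, and let $f_J$ be its part on the interior nodes of $J$. By the bipolar theorem it suffices to show that $f(v)\le S$.

Consider the linear program that maximizes $\frac12\sum_Jf_J(\xi^J-\zeta^J)$. Its variables are pairs $\xi^J,\zeta^J\in X$ that agree at both ends of $J$. Its coupling constraints require consecutive $\xi^J$ to agree at their common end. The pieces join to form $\xi,\zeta\in X$, and the objective equals $\frac12f(\xi-\zeta)\le1$.

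Dualizing the coupling constraints gives vectors $p_a$ with $p_0=p_n=0$ and numbers $\kappa_J$ with $\sum_J\kappa_J\le1$, such that

$$\tfrac12f_J(\xi-\zeta)\le\kappa_J+\langle p_b,\xi_b\rangle-\langle p_a,\xi_a\rangle \tag{9}$$

whenever $\xi,\zeta\in X$ agree at both ends of $J$. Add the partial sums of the $\kappa_J$ to the first coordinates of the $p_a$. Then (9) holds without $\kappa_J$, while $\langle p_0,\xi_0\rangle=0$ and $\langle p_n,\xi_n\rangle\le1$. Taking $\zeta=\xi$ shows that $p\in\mathcal P$.

Write $v^J=c\,\xi^J-(1-c)\zeta^J$ with $\xi^J,\zeta^J\in\operatorname{conv}A_J(\theta)$. The first coordinate at an end of $J$ forces $c=\frac12$, so $\xi^J$ and $\zeta^J$ agree at both ends. Now (9) and (8) give $f(v)\le S$. □

Let $Z$ be the convex hull of all arrays $(c_i\theta_{[i]})_{i=1}^n$ with $\theta\in X$ and $c_i\in[-1,1]$. It contains the arrays coming from $\operatorname{aconv}X$, and it is closed under replacing entries by zero. We next expand the members of $X$ in small dictionaries.

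**Lemma 3** *Put $m=4d\nu$ and $B=3(2d+1)S$. There are sets $D_i\subset\mathbb R^{2d}$ with $|D_i|\le mT^2$ such that every $\theta\in X$ has arrays $v^1,\dots,v^m\in BZ$ satisfying*

$$v_i^j\in D_i,\qquad\theta_{[i]}=\sum_{j=1}^ma_{ij}v_i^j,\qquad|a_{ij}|\le1 .$$

*Proof:* A compact set contains a basis of its span in which all its members have coordinates in $[-1,1]$. Indeed, a basis of maximal volume has this property by Cramer's rule. We call it a *spanner*.

For each $J$ and each of its sets $A$ from Lemma 2, choose at most $2d$ members of $A$ whose pairs of end values form a spanner for the pairs of end values of $A$. For $\xi\in A$, let $\Pi_{J,A}\xi$ be the combination of these members with the same end values as $\xi$. Then

$$\xi-\Pi_{J,A}\xi\in(2d+1)\operatorname{aconv}A, \tag{10}$$

and this difference vanishes at both ends of $J$.

For $J\ne(0,n]$, let $\hat J$ be the dyadic interval of twice the length containing $J$. For intersecting sets $A$ and $\hat A$ belonging to $J$ and $\hat J$, the compact set

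$$W=\{\Pi_{J,A}\xi-\Pi_{\hat J,\hat A}\xi:\xi\in A\cap\hat A\}$$

spans at most $4d$ dimensions. List $4d$ members of $W$ that include a spanner, allowing repetitions. For $J=(0,n]$ and each $A$, make such a list from the chosen members of $A$. For every listed vector $w$ and every $i\in J$, put $w_{[i]}$ into $D_i$. Then $|D_i|\le mT^2$.

Fix $\theta$, use the sets $A_J(\theta)$, and abbreviate the maps to $\Pi_J$. If $J$ is the single step $i$, then $(\Pi_J\theta)_{[i]}=\theta_{[i]}$. Hence

$$\theta_{[i]}=(\Pi_{(0,n]}\theta)_{[i]}+\sum_{J\ni i,\ J\ne(0,n]}(\Pi_J\theta-\Pi_{\hat J}\theta)_{[i]} .$$

For each level and each $j\le4d$, form the array that uses the $j$th listed vector on every interval of the level. These $m$ arrays give the required expansion.

The arrays of the top level lie in $Z$. On any other level, the vector used on $J$ has the form

$$(\xi^J-\Pi_{\hat J}\xi^J)-(\xi^J-\Pi_J\xi^J),\qquad\xi^J\in A_J(\theta)\cap A_{\hat J}(\theta).$$

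By (10) and Lemma 2, the second terms form an array in $(2d+1)SZ$. For the first terms with $J$ a left half, apply Lemma 2 on the level of $\hat J$ and then set the entries on the right halves to zero. Treat the right halves in the same way. The sum of the three arrays lies in $BZ$. □

These dictionaries yield the cover needed in Step 2.

**Lemma 4** *For $0<\delta<1$, every nonempty chain polytope $X\subseteq X_0$ has a $\delta$-cover of size at most $\nu^{O(kd^2)}\delta^{-2d-1}$.*

*Proof:* Using the constant coordinate, regard $q_i$ as a homogeneous polynomial of degree $k$. Its symmetric multilinear form is

$$\tilde q_i(u^1,\dots,u^k)=\frac1{k!}\sum_{\emptyset\ne I\subseteq\{1,\dots,k\}}(-1)^{k-|I|}|I|^k\,q_i\Big(\frac1{|I|}\sum_{j\in I}u^j\Big).$$

Since $X$ is convex and $(2k)^k/k!\le6^k$, we have

$$\sum_i|\tilde q_i(z_i^1,\dots,z_i^k)|\le6^k\Phi(X) \tag{11}$$

for arrays $z^1,\dots,z^k$ coming from $X$. The left side is convex in each array and does not increase when entries are multiplied by numbers in $[-1,1]$. So (11) holds on $Z$.

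Put $r=2d+1$ and $\sigma=\delta/(k(6rm^2B)^k)$. Divide $[-m,m]^r$ into $\lceil2m/\sigma\rceil^r$ equal cubes. For every $(u_1,\dots,u_r)\in D_i^r$, take as cells the images of these cubes under $a\mapsto\sum_ja_ju_j$, intersected with $C_i$, and discard the empty ones. There are at most $(mT^2\lceil2m/\sigma\rceil)^r$ cells, which is within the stated bound.

Fix $\theta$ and its arrays from Lemma 3. Since $\theta_{[i]}/m\in\operatorname{aconv}\{v_i^1,\dots,v_i^m\}$, Carathéodory's theorem places $\theta_{[i]}$ in a cell $K_i$ built from $r$ of these vectors. Let $\mu_i$ be the maximum of $|\tilde q_i|$ over $k$-tuples from $v_i^1,\dots,v_i^m$. By (11), $\sum_i\mu_i\le(6mB)^k\Phi(X)$. By multilinearity, $q_i$ varies on $K_i$ by at most $k\sigma(rm)^k\mu_i$. Summing over $i$ proves (4). □

**Theorem 2** *Under Assumption A, Algorithm 1 stops after at most*

$$\nu^{O(kd^2)}\Lambda^{2d+1}\log^2(n\Lambda U/\gamma)$$

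*rounds. No member of $X_0$ then satisfies all the cuts.*

*Proof:* Since $\Phi(X_0)\le nU$, Theorem 1 allows at most $1+\log_2(n\Lambda U/\gamma)$ iterations. Each takes at most $t$ times the size of the cover in rounds. Apply Lemma 4. □

## APPLICATIONS

We first treat the chained map (2) on the cube $Q=[-1,1]^N$, where $N=s(n+1)$. Other cubes are handled by scaling. For $a\in\mathbb R^{2s}$, write $a=(a',a'')$ for its two halves.

**Assumption B** Numbers $M\ge1$ and $k\ge1$ are known, and the following hold.

(i) We have $\|E_i\|_\infty\le M$ on $[-1,1]^{2s}$.

(ii) For every $x\in Q$ there are polynomials $V_0^x,\dots,V_n^x$ on $\mathbb R^s$, of degree at most $k$ and with coefficients in $[-M,M]$, such that $V_0^x=V_n^x=0$ and

$$\langle E_i(a)-E_i(x_{[i]}),a-x_{[i]}\rangle\ge V_i^x(a'')-V_{i-1}^x(a') \tag{12}$$

for all $i$ and all $a\in[-1,1]^{2s}$.

The *storage functions* $V_i^x$ are not given to the method. Summing (12) shows that $F$ is monotone on $Q$. If the elements are monotone, (ii) holds with $V_i^x=0$ and $k=1$.

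**Theorem 3** *Suppose that Assumption B holds and $0<\varepsilon<1$. A deterministic method finds $\bar x\in Q$ with*

$$\langle F(x),\bar x-x\rangle\le\varepsilon\quad\text{for all }x\in Q \tag{13}$$

*in at most $\nu^c\log^2(nM/\varepsilon)$ rounds. The exponent $c$ depends only on $s$ and $k$, and $c=O(s^2)$ for $k=1$.*

*Proof:* Append zero elements so that $n$ is a power of two, and evaluate each element once. Let $\theta_i=(1,x_i,\psi_i)$, where $\psi_i$ is a polynomial of degree at most $k$ on $\mathbb R^s$. The width is $d=1+s+\binom{s+k}{k}$. Define $X_0$ by requiring $x\in Q$, $\psi_0=0$, $\psi_n=\varepsilon$, and that all coefficients have absolute value at most $8ndM$.

An evaluation of $E_i$ at $a$ gives the affine function

$$\ell_{i,a}(\theta)=\langle E_i(a),a-x_{[i]}\rangle+\psi_{i-1}(a')-\psi_i(a'').$$

The oracle takes $a=x_{[i]}$ from its query. At the query, $\ell_{i,a}$ then equals

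$$q_i=\psi_{i-1}(x_{i-1})-\psi_i(x_i).$$

This polynomial has degree $k+1$, and $\sum_iq_i=-\varepsilon$ on $X_0$. So Assumption A holds with $\Lambda=1$, $\gamma=\varepsilon$ and $U=O(nd^2M)$, and Theorem 2 gives the number of rounds.

Let $\mathcal K$ be the set of $(x,\psi)$ with $x\in Q$, $\psi_0=\psi_n=0$ and coefficients in $[-2M,2M]$. On $\mathcal K$, let $m_i$ be the minimum of $\ell_{i,a}$ over the sampled points $a$. Then $|m_i|\le4dM$. If $\sum_im_i\ge\varepsilon$ somewhere, add $m_1+\dots+m_i$ to $\psi_i$ for $0<i<n$ and set $\psi_n=\varepsilon$. The result lies in $X_0$ and satisfies every cut, contrary to Theorem 2.

By the minimax theorem, there are therefore probability distributions on the samples of each step such that

$$\sum_i\mathbb E_a\,\ell_{i,a}(x,\psi)\le\varepsilon\quad\text{on }\mathcal K. \tag{14}$$

They can be chosen from the recorded data. Let $\bar a_i$ be their means, and set $\bar x_0=\bar a_1'$ and $\bar x_i=\bar a_i''$ for $i\ge1$.

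Fix $x\in Q$ and put $e_i=E_i(x_{[i]})$. In (14), take $\psi_i(u)=V_i^x(u)-\langle e_{i+1}',u\rangle$ for $0<i<n$. By (12),

$$\varepsilon\ge\sum_{i=1}^n\langle e_i,\bar a_i-x_{[i]}\rangle+\sum_{i=1}^{n-1}\langle e_{i+1}',\bar a_i''-\bar a_{i+1}'\rangle=\langle F(x),\bar x-x\rangle .\qquad\square$$

For Lipschitz maps this solves problem (1) to any prescribed residual.

**Corollary 1** *Suppose also that $F$ is $L$-Lipschitz on $Q$ with a known $L\ge1$, that $\Omega$ is a product of known closed convex subsets of $\mathbb R^s$, and that (1) has a solution $x^*\in\frac12Q$. Then a point $z\in\Omega$ with $\|F(z)\|\le\varepsilon$ can be found in $\nu^c\log^2(nML/\varepsilon)$ rounds, with $c$ depending only on $s$ and $k$.*

*Proof:* Let $P$ be the projection onto $\Omega\cap\frac12Q$, and put $G=F+I-P$. The map $I-P$ is blockwise monotone and nonexpansive. So $G$ is $(L+1)$-Lipschitz and satisfies Assumption B with $M+2$ in place of $M$. Put $D=2\sqrt N$ and $t=\varepsilon/(4(L+2)(D+2))$. Apply Theorem 3 to $G$ with accuracy $t^3$.

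Since $\langle G(x),x-x^*\rangle\ge\|x-Px\|^2$, testing (13) at $x=\bar x+t(x^*-\bar x)$ gives $\|x-Px\|\le t$. Hence $\|\bar x-P\bar x\|\le(D+1)t\le\frac14$.

We may therefore test (13) at $\bar x-tu$ for every unit vector $u$, which gives $\|G(\bar x)\|\le(L+2)t$. For $z=P\bar x$ we conclude that

$$\|F(z)\|=\|G(z)\|\le(L+2)t+(L+1)(D+1)t\le\varepsilon.\qquad\square$$

**Remark 1** Quadratic storage functions exist whenever there are quadratic forms $W_i$ with

$$\langle E_i(a)-E_i(\tilde a),a-\tilde a\rangle\ge W_i(a-\tilde a),\qquad\sum_iW_i(v_{[i]})\ge0\ \text{ for all }v. \tag{15}$$

Indeed, block Cholesky factorization writes the last sum as $\sum_iP_i(v_{[i]})$ with positive semidefinite forms $P_i$ (compare [19]). Comparing coefficients gives $W_i-P_i=Y_i(v_i)-Y_{i-1}(v_{i-1})$ for quadratic forms $Y_i$ with $Y_0=Y_n=0$ and $-W_{i+1}(u,0)\le Y_i(u)\le W_i(0,u)$. Take $V_i^x(u)=Y_i(u-x_i)$. The method needs only a bound on the coefficients of the $W_i$.

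**Remark 2** Suppose that each scalar row of $F$ depends only on variables at distance at most $b$. Use blocks of size $s=2b$. Let $E_i$ consist of the last $b$ rows of block $i-1$ and the first $b$ rows of block $i$, padded with zeros, and assign the remaining boundary rows to $E_1$ and $E_n$. Elements of equal parity have disjoint arguments, so *a round costs two evaluations of $F$*.

Condition (15) then asks only for row-by-row quadratic lower bounds with a nonnegative sum. It holds for $F(x)=Ax+g(x)$ with an unknown monotone banded matrix $A$ and unknown nondecreasing functions $g_j(x_j)$. This class contains the example in the Introduction, for which span methods need $N$ evaluations.

We turn to recurrences, and write $\|u\|_H^2=u^{\mathrm T}Hu$. Nonexpansiveness is needed only relative to the true trajectory, so the maps may be discontinuous elsewhere.

**Theorem 4** *Let $\varphi_i:\mathbb R^s\to\mathbb R^s$ and $x_i^*=\varphi_i(x_{i-1}^*)$, where $x_0^*$ is given and $\|x_i^*\|\le1$ for all $i\le n$. Suppose that, for a known $\rho\ge1$, there are unknown matrices $I\preceq H_i\preceq\rho I$ with*

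$$\|\varphi_i(a)-x_i^*\|_{H_i}\le\|a-x_{i-1}^*\|_{H_{i-1}}\quad\text{for all }a\in\mathbb R^s\text{ and all }i. \tag{16}$$

*For $0<\varepsilon<1$, a deterministic method finds $x$ with $\max_i\|x_i-x_i^*\|\le\varepsilon$ in at most $\rho^{O(s^3)}\nu^{O(s^5)}\log^2(n/\varepsilon)$ rounds.*

*Proof:* Prepend a constant map onto the starting point, append at least one zero map, and relabel. We may thus assume that $n$ is a power of two, $x_0^*=x_n^*=0$ and $H_0=H_n=I$.

The coordinates of $\theta_i$ are $1$ and the coefficients of a quadratic

$$V_i(u)=u^{\mathrm T}A_iu-2h_i^{\mathrm T}u+\tau_i .$$

Choose a polytope of symmetric matrices that contains $\{\frac14I\preceq A\preceq\rho I\}$ and lies in $\{\frac18I\preceq A\preceq2\rho I\}$. Put $\gamma=\varepsilon^2/8$. Define $X_0$ by requiring that $A_i$ lie in this polytope, that $\|h_i\|_\infty\le\rho$ and $|\tau_i|\le\rho+1$, and that

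$$V_0(u)=\|u\|^2,\qquad V_n(u)=\tfrac14\|u\|^2+\gamma .$$

Let $g_i=\min V_i=\tau_i-h_i^{\mathrm T}A_i^{-1}h_i$, and set

$$\omega_i=\det(8A_{i-1})\det(8A_i),\qquad q_i=\omega_i(g_{i-1}-g_i).$$

Then $q_i$ is a polynomial of degree at most $2s+1$, and $1\le\omega_i\le\Lambda:=(16\rho)^{2s}$. Since $\sum_i(g_{i-1}-g_i)=-\gamma$, inequality (3) holds.

Given a query, the oracle evaluates $\varphi_i$ at the minimizer $a$ of the queried $V_{i-1}$. It returns $V_{i-1}(a)-V_i(\varphi_i(a))$, regarded as an affine function of the coefficients, multiplied by the queried value of $\omega_i$. At the query this is at most $q_i$. We have $\|a\|\le8\rho\sqrt s$, and (16) bounds $\varphi_i(a)$, so we can take $U=(2\rho s)^{O(s)}$. Theorem 2 with $d=O(s^2)$ gives the stated number of rounds.

Now choose points $x_i$ in the unit ball and matrices $I\preceq\hat H_i\preceq\rho I$, with $x_0=x_n=0$ and $\hat H_0=\hat H_n=I$, such that

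$$\|\varphi_i(a)-x_i\|_{\hat H_i}\le\|a-x_{i-1}\|_{\hat H_{i-1}}$$

at every sampled point. Such a choice exists because the true trajectory gives one. Output $x$.

Put $\hat V_i(u)=\|u-x_i\|_{\hat H_i}^2$ and $V_i^*(u)=\|u-x_i^*\|_{H_i}^2$. Both sequences satisfy all the cuts. Suppose that $\|x_j-x_j^*\|>\varepsilon$ for some $j$. Then $\hat V_j+V_j^*\ge\varepsilon^2/2$ everywhere, so

$$\tfrac14V_j^*+\gamma\le\tfrac12(\hat V_j+V_j^*).$$

Define $V_i=\frac12(\hat V_i+V_i^*)$ for $i<j$ and $V_i=\frac14V_i^*+\gamma$ for $i\ge j$. This sequence belongs to $X_0$ and satisfies every cut, which contradicts Theorem 2. □

**Remark 3** The exponents are large, and we do not bound the computation between rounds. The results therefore concern evaluation complexity, and we make no claim of practical speed. We also do not settle the case of an arbitrary monotone banded map. Every bounded monotone chained map satisfies (12) with some storage functions: for $0<i<n$, take the infimum, over $z\in Q$ with prescribed $z_i$, of the sum of the first $i$ left sides at $a=z_{[j]}$. These functions need not be polynomials, and whether that requirement can be removed remains open.
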